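# Lossless Safe Switching for Partially Observed Linear-Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Mo safeguard an uncertified output-feedback controller by switching to a stabilizing fallback whenever the two inputs differ by a threshold $M$. For large $M$ and large dwell time $t$, they bound the loss in linear-quadratic cost by $\mathcal O(t^{1/4}e^{-cM^2})$. We remove this loss entirely at a finite $M$, without increasing their worst-case bound on the average cost. Our supervisor is randomized, needs neither a plant model nor a dwell time, and enforces the threshold in mean square, up to a vanishing term, instead of pathwise. Under the same stability assumptions, its loss is exactly $(1-M^2/\sigma^2)_+(J_0-J_1)$ for every $M>0$. Here $J_0,J_1$ are the costs of the fallback and primary controllers, and $\sigma$ is the root-mean-square difference of their inputs in the primary loop. When the primary controller is optimal, no policy with the same mean-square guarantee is lossless for $M<\sigma$, and, if $\sigma>0$, no policy with a fixed pathwise bound is lossless at all.

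## 1. Introduction

A controller learned from data may perform well but carry no stability certificate. One remedy is to run it as a *primary* controller under a supervisor that can substitute a stabilizing *fallback* controller. For partially observed linear-Gaussian systems, Lu and Mo (2022c) apply the fallback for $t$ steps whenever the two proposed inputs differ by at least $M$. They bound the linear-quadratic (LQ) cost $J$ for every primary controller. Their main result (Theorem 9 and Corollary 10 there) states that, if the primary controller is stabilizing with cost $J_1$ and $M,t$ are large enough, then
$$J-J_1=\mathcal O\big(t^{1/4}e^{-cM^2}\big).\tag{1}$$

The loss arises because Gaussian noise exceeds any fixed threshold with positive frequency. In this paper, the threshold rises when the recent *noise* has been large. The supervisor measures the noise through learned Kalman innovations. No controller can influence the true innovations, so a faulty primary controller cannot raise its own threshold by driving the state away.

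Let $u(k)$ be the applied input and $u_0(k)$ the fallback input. We prove the following results.

1. For every causal primary controller, including nonlinear and adaptive ones, $\mathbb E\|u(k)-u_0(k)\|^2\le M^2+\mathcal O((k+1)^{-1/7})$. Hence the expected stage cost is bounded uniformly in time, and $J$ obeys the bound of Lu and Mo for the same $M$.
2. For a stabilizing linear primary controller, under the assumptions on the controllers used for (1), it holds for every $M>0$ that
$$J-J_1=(1-M^2/\sigma^2)_+\,(J_0-J_1).$$
Here $J_0$ is the fallback cost and $\sigma^2$ is the stationary mean-square difference of the two inputs in the primary loop. The loss is **zero** for $M\ge\sigma$. For $M>\sigma$, even the expected loss **summed over all time** is finite, and as $M\to\infty$ it decays faster than the per-step bound (1).
3. For the optimal primary controller, the level $\sigma$ cannot be lowered by any policy with the guarantee in item 1. If $\sigma>0$, any policy that keeps $\|u(k)-u_0(k)\|\le M$ pathwise has positive loss.

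Our supervisor gives up this fixed pathwise bound, and its deviation may grow like $\log^3k$. Item 3 shows that a lossless supervisor has to give it up.

### Related works

*Switched control systems.* Combining an uncertified controller with a certified one goes back at least to Seto et al. (1998); see also Wintz et al. (2022) and, for black-box policies, Li et al. (2022). Lu and Mo (2022a,b) prove bounds of the form (1) under state feedback. I know of no published improvement of (1) under partial observation. Sun and Jadbabaie (2026) study the different task of identifying a suitable controller among finitely many candidates.

*Adaptive control and learned filters.* Wang and Janson (2021) and Lu and Mo (2023) use thresholds that grow with time, and the latter bound the time of the last switch. Such thresholds do not bound the cost of an arbitrary primary controller. Our first regression is the usual approximation of a Kalman filter by an autoregression of growing order, as in Tsiamis and Pappas (2020) and Lale et al. (2020).

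*Inputs limited by disturbances.* Lai and Seiler (2024) and Furieri et al. (2025) limit a learned input in terms of reconstructed disturbances. Our threshold uses the same idea. Those works reconstruct disturbances from a nominal model and establish robust stability. Here both the reconstruction and the limit are learned, and the subject is the exact performance loss.

### Outline

Section 2 presents the setting and the supervisor. Section 3 states the results, which are proved in the appendices. Section 4 works out an example, and Section 5 concludes.

### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|f\|_P^2=f^\top Pf$, and $s_+=\max\{s,0\}$. Vertical stacking is denoted by $\operatorname{col}$. Time intervals consist of integers. A matrix is stable if its spectral radius is less than one.

The constants $c>0$ and $\rho\in(0,1)$ may change between occurrences. They depend on the plant, the cost weights and the fallback controller. They depend on the primary controller only where Assumption 6 is in force, and they do not depend on $M$, the time $k$ or the stage index $i$. In statements about stage $i$, $f\lesssim f'$ means $f\le c\,i^cf'$.

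## 2. Problem Formulation and Proposed Control Strategy

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),\qquad x(0)=0.$$
The noise vectors $w(k)\sim\mathcal N(0,W)$ and $v(k)\sim\mathcal N(0,V)$ are mutually independent, with $W,V\succ0$. The pair $(A,B)$ is controllable and $(A,C)$ is observable. For $Q,R\succ0$, the stage cost and the LQ cost are
$$g(k)=\|x(k)\|_Q^2+\|u(k)\|_R^2,\qquad J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb Eg(k).$$

The fallback controller ($a=0$) and the primary controller ($a=1$) are
$$z_a(k+1)=A_az_a(k)+B_au(k)+L_ay(k),\qquad u_a(k)=K_az_a(k),\qquad z_a(0)=0.\tag{2}$$
Both are updated with the applied input. Their closed-loop matrices are
$$\mathcal A_a=\begin{bmatrix}A&BK_a\\L_aC&A_a+B_aK_a\end{bmatrix}.$$
The following assumption holds throughout.

**Assumption 1.** The matrices $\mathcal A_0$ and $A_0$ are stable.

For the safety result we allow any *causal* primary controller. This means that $u_1(k)$ is a measurable function of $(y(s),u(s))_{s<k}$ and of a random seed independent of the noise and of the supervisor's random numbers.

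The proposed and applied deviations are
$$d(k)=u_1(k)-u_0(k),\qquad\delta(k)=u(k)-u_0(k).$$

The supervisor has one parameter $M>0$ and observes only $y,u_0,u_1$. For each integer $i\ge i_0:=\max\{7,\lceil M\rceil\}$, let
$$\ell_i=2^i,\qquad h_i=i^2,\qquad\varepsilon_i=2^{-i/3}.$$
Note that $\ell_i\ge2h_i$. Draw $\tau_i$ uniformly from $[4^i,2\cdot4^i)$ and $\omega_i$ uniformly from the real unit interval, all independently of each other and of the noise. *Stage $i$* is the interval $[\tau_i,\tau_{i+1})\subset[4^i,8\cdot4^i)$. Its first $3\ell_i$ steps form the *trial*, and the remaining steps form the *operation phase*. Within a stage we drop the index $i$.

Two regressions are computed from each trial. Let
$$\mathcal D=[\tau,\tau+2\ell),\qquad\mathcal T=[\tau+\ell,\tau+2\ell),$$
and let $\langle\cdot\rangle$ denote the average over $k\in\mathcal T$. The first regression estimates the innovations:
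$$\begin{gathered}\varphi(k)=\operatorname{col}\big(y(k-1),u(k-1),\dots,y(k-h),u(k-h)\big),\\ G=I+\sum_{k\in\mathcal D}\varphi(k)\varphi(k)^\top,\qquad\hat\Theta=\sum_{k\in\mathcal D}y(k)\varphi(k)^\top G^{-1},\\ \hat e(k)=y(k)-\hat\Theta\varphi(k),\qquad\hat\zeta(k)=\operatorname{col}\big(\hat e(k-1),\dots,\hat e(k-h)\big).\end{gathered}$$
The second explains the deviation by these estimates:
$$\hat H=\arg\min_H\big\langle\|\delta-H\hat\zeta\|^2\big\rangle,\qquad\hat\sigma^2=\big\langle\|\delta\|^2\big\rangle.$$
If the minimizer is not unique, take the one of least Frobenius norm.

**Algorithm 1 (proposed switching strategy).** At time $k$, choose the threshold $M(k)$ as follows.

1. Before time $\tau_{i_0}$, set $M(k)=M$.
2. In the trial of stage $i$, set $M(k)=i^3$.
3. In the operation phase of stage $i$, test whether
$$\omega\hat\sigma^2\le M^2\qquad\text{and}\qquad\max_{1\le j\le h}\|\varphi(k-j)\|_{G^{-1}}\le\varepsilon.\tag{3}$$
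If both hold, set $M(k)=\min\{i^2,\ \|\hat H\hat\zeta(k)\|+\varepsilon\}$. Otherwise set $M(k)=0$.

Apply $u(k)=u_1(k)$ if $\|d(k)\|\le M(k)$, and $u(k)=u_0(k)$ otherwise.

The first test in (3) limits the mean square of the threshold. The second trusts the learned filter only in directions covered by the trial data, so no probing noise is needed. By construction,
$$\|\delta(k)\|\le M(k)\le\max\{M,\log_4^3(k+1)\}.\tag{4}$$

**Remark 2.** Two simpler rules lose a safety property. With a threshold that tends to infinity, a primary controller that always stays just below it makes $J$ infinite. A running budget $\sum_{s\le k}\|\delta(s)\|^2\le M^2(k+1)$ does bound $J$. However, it lets a primary controller agree with the fallback until time $k$ and then deviate by $M\sqrt{k+1}$, so it gives no time-uniform bound on the expected stage cost.

## 3. Theoretical Results

We use the standard properties of the Kalman predictor (Anderson and Moore, 1979, Chapters 3–5):
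$$\hat x(k+1)=A\hat x(k)+Bu(k)+L(k)e(k),\qquad e(k)=y(k)-C\hat x(k),\qquad\hat x(0)=0.\tag{5}$$

- The error $x(k)-\hat x(k)$ and the innovation $e(k)$ are functions of the noise alone, the same for all inputs.
- The $e(k)\sim\mathcal N(0,S(k))$ are independent. The error $x(k)-\hat x(k)$ is centered Gaussian, has convergent covariance, and is independent of $e(0),\dots,e(k-1)$.
- There are $S\succ0$ and $L$ such that $S(k)\preceq S$, $\|S(k)-S\|+\|L(k)-L\|\le c\rho^k$, and $A-LC$ is stable.

By induction in (5), $y(k)$ and $u(k+1)$ are functions of $e(0),\dots,e(k)$ and of the random numbers of the supervisor and the primary controller. The predictor (5) is used only in the analysis.

### 3.1 Upper bound on the LQ cost

In stage $i$, let $\zeta(k)=\operatorname{col}(e(k-1),\dots,e(k-h))$ and $\bar\zeta(k)=\operatorname{col}(e(k-1),\dots,e(k-2h))$. The first lemma controls the learned innovations, whatever the primary controller does.

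**Lemma 3.** For every causal primary controller and every $i\ge i_0$, there is an event $\mathcal G_i$ with $\mathbb P(\mathcal G_i^c\mid(\tau_j)_j)\le ce^{-i^3/c}$ on which:

1. $\|e(k)\|\le i^{3/2}$ for all $k<8\cdot4^i$;
2. $\|\hat e(k)-e(k)\|\lesssim\|\varphi(k)\|_{G^{-1}}+\ell^{-1}$ for all $k$ in stage $i$;
3. $\langle\|\hat\zeta-\zeta\|^2\rangle\lesssim\ell^{-1}$;
4. $\|\langle\bar\zeta\bar\zeta^\top\rangle-I_{2h}\otimes S\|+\|\langle\hat\zeta\hat\zeta^\top\rangle-I_h\otimes S\|\lesssim\ell^{-1/2}$.

Let $J_0$ be the cost of the fallback controller alone, and define
$$\mathcal B_0=\operatorname{col}(B,B_0),\quad\mathcal C_0=\operatorname{diag}(Q^{1/2},R^{1/2}K_0),\quad\gamma=\|R\|^{1/2}+\sum_{j\ge0}\|\mathcal C_0\mathcal A_0^j\mathcal B_0\|.$$

**Theorem 4.** There is a constant $c_0$, depending only on the plant and the fallback controller, such that for every causal primary controller, every $M>0$ and every $k$, Algorithm 1 satisfies
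$$\mathbb E\|\delta(k)\|^2\le\mathbb EM(k)^2\le M^2+c_0(k+1)^{-1/7}.\tag{6}$$
Consequently,
$$\sup_k\mathbb Eg(k)\le\Big(\sqrt{J_0}+\gamma\sqrt{M^2+c_0}\Big)^2,\qquad J\le\big(\sqrt{J_0}+\gamma M\big)^2.\tag{7}$$

**Remark 5.** The bound on $J$ is no larger than that of Lu and Mo (2022c, Theorem 4). They take $P_0,\rho_0$ with
$$P_0-\mathcal A_0^\top P_0\mathcal A_0=\operatorname{diag}(Q,K_0^\top RK_0+I),\qquad\mathcal A_0^\top P_0\mathcal A_0\prec\rho_0P_0,\qquad 0<\rho_0<1.$$
Put $\beta_0^2=\|P_0\|\|\mathcal B_0\|^2$ and $T_0=\operatorname{tr}(P_0\operatorname{diag}(W,L_0VL_0^\top))$. Then $J_0\le T_0$ and $\gamma\le\|R\|^{1/2}+\beta_0/(1-\sqrt{\rho_0})$. Therefore
$$\begin{aligned}(\sqrt{J_0}+\gamma M)^2&\le2\|R\|M^2+4T_0+\frac{4\beta_0^2M^2}{(1-\sqrt{\rho_0})^2}\\&\le2\|R\|M^2+\frac{8(1+\rho_0)}{(1-\rho_0)^2}\big(T_0+\beta_0^2M^2\big),\end{aligned}$$
and the last expression is their bound.

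### 3.2 Exact performance loss caused by switching

We now make the same assumption on the primary controller as Lu and Mo (2022c).

**Assumption 6.** The primary controller has the form (2), and $\mathcal A_1$ and $A_1$ are stable.

Let $X=\operatorname{col}(\hat x,z_0,z_1)$ and $\nu=u-u_1$. Define
$$\mathscr A_0=\begin{bmatrix}A&BK_0&0\\L_0C&A_0+B_0K_0&0\\L_1C&B_1K_0&A_1\end{bmatrix},\quad\mathscr B=\begin{bmatrix}B\\B_0\\B_1\end{bmatrix},\quad\mathscr L(k)=\begin{bmatrix}L(k)\\L_0\\L_1\end{bmatrix},$$
as well as $\mathscr K=[\,0\ \ {-K_0}\ \ K_1\,]$ and $\mathscr A_1=\mathscr A_0+\mathscr B\mathscr K$. Then $d=\mathscr KX$ and
$$\begin{aligned}X(k+1)&=\mathscr A_0X(k)+\mathscr B\delta(k)+\mathscr L(k)e(k)\\&=\mathscr A_1X(k)+\mathscr B\nu(k)+\mathscr L(k)e(k).\end{aligned}\tag{8}$$
Up to a permutation, $\mathscr A_a$ is block triangular with diagonal blocks $\mathcal A_a$ and $A_{1-a}$. Hence both matrices are stable.

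A superscript $a\in\{0,1\}$ denotes the run with $u\equiv u_a$ and the same noise. The vector $\operatorname{col}(x^1,z_0^1,z_1^1)$ starts at zero and follows a stable linear recursion with i.i.d. Gaussian input. Thus $d^1(k)$ is centered Gaussian, and its covariance increases to a limit $D$. Put
$$\sigma^2=\operatorname{tr}D,\qquad\lambda=\|D\|.$$

The next lemma shows that, with high probability, a single controller is used throughout each operation phase.

**Lemma 7.** Under Assumption 6, there is an $i_*$, independent of $M$, such that for $i\ge\max\{i_0,i_*\}$ the following hold on $\mathcal G_i$:

1. $u=u_1$ throughout the trial, and $|\hat\sigma^2-\sigma^2|\le\varepsilon$;
2. throughout the operation phase, $u=u_1$ if $\omega\hat\sigma^2\le M^2$, and $u=u_0$ otherwise.

This leads to the main theorem.

**Theorem 8.** Let Assumptions 1 and 6 hold, and let $J_1$ be the cost of the primary controller alone. Algorithm 1 has the following properties.

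1. For every $M>0$, $\mathbb Eg(k)$ converges to $J$, and
$$J-J_1=\Big(1-\frac{M^2}{\sigma^2}\Big)_+(J_0-J_1),\tag{9}$$
where the right side is read as zero if $\sigma=0$. In particular, $J=J_1$ for all $M\ge\sigma$.
2. If $M>\sigma$, then almost surely $u(k)\ne u_1(k)$ for only finitely many $k$, and
$$\Lambda(M):=\sum_{k=0}^\infty\mathbb E\,|g(k)-g^1(k)|<\infty.$$
3. For every $\alpha>0$ with $2\alpha\lambda<1$, $\Lambda(M)=\mathcal O(e^{-\alpha M^2})$ as $M\to\infty$.

**Remark 9.** In the notation of Lu and Mo (2022c, Corollary 10),
$$\sigma^2\le\frac{\mathcal K^2\|P^{-1}\|\operatorname{tr}(\Sigma P)}{1-\rho}\le\frac{\mathcal K^2N\|\tilde\Sigma\|\|P\|\|P^{-1}\|}{1-\rho}.$$
Their exponent in (1) therefore satisfies $2c\lambda\le2c\sigma^2\le(1-\rho^{1/4})^2/(1-\rho)<1$. So item 3 allows $\alpha>c$. At $M=\sigma$, where (9) already vanishes, the factor $e^{-cM^2}$ still exceeds $e^{-1/2}$.

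Lemma 7 and the Borel–Cantelli lemma also give $\hat\sigma_i\to\sigma$ almost surely, for every $M$. The operator can thus read the lossless level from the supervisor's own data.

### 3.3 Lower bound on performance loss

Let $P$ be the stabilizing solution of the control Riccati equation. Put $\bar R=R+B^\top PB$ and $K=-\bar R^{-1}B^\top PA$. The optimal primary controller is $(A_1,B_1,L_1,K_1)=(A-LC,B,L,K)$, and it satisfies Assumption 6. Define
$$\beta=1+\sum_{j\ge0}\|\mathscr K\mathscr A_1^j\mathscr B\|,\qquad\kappa=\lambda_{\min}(\bar R)/\beta^2.$$

**Theorem 10.** Let the primary controller be optimal. Consider any policy that computes $u(k)$ from $y(0),\dots,y(k-1)$ and independent random numbers. It may know the plant and may use inputs other than $u_0(k),u_1(k)$.

1. If every $\mathbb E\|\delta(k)\|^2$ is finite and $\limsup_k\mathbb E\|\delta(k)\|^2\le M^2$, then $J-J_1\ge\kappa(\sigma-M)_+^2$.
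2. If $\|\delta(k)\|\le M$ almost surely for all $k$, then
$$J-J_1\ge\kappa\,\mathbb E(\|d_\infty\|-M)_+^2,\qquad d_\infty\sim\mathcal N(0,D).$$
For $\sigma>0$, the right side is positive for every $M$ and is at least $\exp(-M^2/(2\lambda)-\mathcal O(M))$ as $M\to\infty$.

For the optimal primary controller, a lossless policy satisfying (6) therefore exists exactly when $M\ge\sigma$, and Algorithm 1 is one. Item 2 covers the strategy of Lu and Mo with any dwell time, so no sharper analysis of that strategy could give Theorem 8.

## 4. Numerical Example

The values in this section are computed analytically. Take a scalar plant with $A=1/2$, $B=C=R=V=1$ and $Q=W=7/8$. Let all fallback matrices be zero, and let the primary controller be optimal.

Both Riccati solutions equal $1$, so $K=-1/4$, $L=1/4$ and $S=2$. The stationary variance of $\hat x$ in the primary loop is $2/15$. This gives
$$\sigma^2=\tfrac1{120},\qquad J_1=1,\qquad J_0=\tfrac{49}{48},\qquad\beta=\tfrac43,\qquad\kappa=\tfrac98.$$

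By (9), Algorithm 1 loses $(1-120M^2)_+/48$, which is zero at $M=\sigma\approx0.091$. At the same $M$, Theorem 10 shows that every policy with a pathwise bound loses at least
$$\kappa\sigma^2\,\mathbb E(|Z|-1)_+^2\approx1.41\times10^{-3},\qquad Z\sim\mathcal N(0,1).$$
This is more than $6.7\%$ of the benefit $J_0-J_1$ of the primary controller.

## 5. Conclusion

A threshold built from learned innovations keeps the expected cost bounded at every time for any causal primary controller. Under Assumptions 1 and 6, it costs nothing on average once $M\ge\sigma$, and this level is exact for the optimal primary controller.

The schedule was chosen to keep the proofs short and has not been tuned for short horizons. The smallest possible loss for $M<\sigma$ is not determined here, and the proofs do not cover non-Gaussian noise.

## Appendix A. Proof of Lemma 3

In the appendices, a term is *negligible* if its norm is at most $ce^{-i^2/c}$. Condition on $(\tau_j)_j$. The event $\mathcal G_i$ is the intersection of the three high-probability events constructed below.

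*Item 1.* Since $S(k)\preceq S$, Gaussian tails and a union bound show that item 1 fails with probability at most $c4^ie^{-i^3/c}$. The factor $4^i$ is absorbed by enlarging $c$.

*Item 2.* The vector $\xi=\operatorname{col}(\hat x,z_0)$ obeys
$$\xi(k+1)=\mathcal A_0\xi(k)+\mathcal B_0\delta(k)+\operatorname{col}(L(k),L_0)e(k),$$
and $\|\delta(k)\|\le i^3$ for $k<\tau_{i+1}$. On the event of item 1, the norms of $\xi,y,u,\varphi$ are therefore $\lesssim1$ up to the end of the stage.

With $F=A-LC$, equation (5) reads
$$\hat x(k+1)=F\hat x(k)+Bu(k)+Ly(k)+(L(k)-L)e(k).$$
Iterating $h$ times gives $y(k)=\Theta\varphi(k)+e(k)+r(k)$. Here $\Theta$ has blocks $CF^{j-1}[L\ \ B]$, so $\|\Theta\|\le c$, and
$$r(k)=CF^h\hat x(k-h)+\sum_{j=1}^hCF^{j-1}(L(k-j)-L)e(k-j).$$
This remainder is negligible in stage $i$, because $h=i^2$ and $k-h\ge i^2$. Moreover,
$$(\hat\Theta-\Theta)G^{1/2}=\Big(\sum_{\mathcal D}e\varphi^\top+\sum_{\mathcal D}r\varphi^\top-\Theta\Big)G^{-1/2}.\tag{A.1}$$
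Since $G\succeq I$, the last two terms contribute at most $c$.

For the first term we use Abbasi-Yadkori et al. (2011, Theorem 1). It states that if $\varphi(k)$ is predictable and the adapted scalars $\eta(k)$ are conditionally centered $s$-sub-Gaussian, then with probability at least $1-\pi$,
$$\Big\|\sum_{\mathcal D}\eta\varphi\Big\|_{G^{-1}}^2\le2s^2\log\big(\det(G)^{1/2}/\pi\big).$$
Apply it to each coordinate of $e$, with $s^2=\|S\|$ and $\pi=e^{-i^3}$. The filtration is generated by the innovations, with all random numbers included at time zero. On the event of item 1,
$$\log\det G\le\dim(\varphi)\log\big(1+2\ell\max_{\mathcal D}\|\varphi\|^2\big)\lesssim1.$$
Hence the matrix (A.1) has norm $\lesssim1$. Item 2 follows from $\hat e-e=r-(\hat\Theta-\Theta)\varphi$.

*Item 3.* We have
$$\sum_{\mathcal D}\|\varphi\|_{G^{-1}}^2=\operatorname{tr}(I-G^{-1})\le\dim(\varphi)\lesssim1.$$
Item 2 then gives $\sum_{\mathcal D}\|\hat e-e\|^2\lesssim1$. For $k\in\mathcal T$, the times $k-1,\dots,k-h$ lie in $\mathcal D$. Thus $\sum_{\mathcal T}\|\hat\zeta-\zeta\|^2\le h\sum_{\mathcal D}\|\hat e-e\|^2\lesssim1$.

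*Item 4.* Split $\mathcal T$ into residue classes modulo $2h$. Within a class, the vectors $\bar\zeta(k)$ are independent, and the entries of $\bar\zeta\bar\zeta^\top-\mathbb E\bar\zeta\bar\zeta^\top$ have sub-exponential norm at most $c$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), a sum of at most $\ell$ such independent centered variables exceeds $s$ in modulus with probability at most $2\exp(-\min\{s^2/\ell,s\}/c)$.

Take $s=i^3\sqrt\ell$ and a union bound over entries and classes. Since $\mathbb E\bar\zeta\bar\zeta^\top-I_{2h}\otimes S$ is negligible on $\mathcal T$, this proves the bound for $\bar\zeta$, and hence for its subvector $\zeta$. Finally, items 1 and 3 give
$$\|\langle\hat\zeta\hat\zeta^\top\rangle-\langle\zeta\zeta^\top\rangle\|\le2\langle\|\zeta\|^2\rangle^{1/2}\langle\|\hat\zeta-\zeta\|^2\rangle^{1/2}+\langle\|\hat\zeta-\zeta\|^2\rangle\lesssim\ell^{-1/2}.\qquad\blacksquare$$

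## Appendix B. Proof of Theorem 4

Condition on $(\tau_j)_j$, and suppose that $k$ lies in the operation phase of stage $i$. We first show that
$$\mathbb E[M(k)^2\mid(\tau_j)_j]-M^2\lesssim\varepsilon.\tag{B.1}$$
For bounded $i$ this follows from $M(k)\le i^2$, so let $i$ be large. By item 4 of Lemma 3, $\mathcal G_i$ is then contained in
$$\mathcal H=\big\{\langle\hat\zeta\hat\zeta^\top\rangle\succeq(1-\varepsilon)I_h\otimes S\big\}.$$
A least-squares fit is an orthogonal projection. Hence, on $\mathcal H$,
$$(1-\varepsilon)\operatorname{tr}\big(\hat H(I_h\otimes S)\hat H^\top\big)\le\langle\|\hat H\hat\zeta\|^2\rangle\le\hat\sigma^2\le i^6.\tag{B.2}$$
In particular, $\|\hat H\|\lesssim1$ on $\mathcal H$.

If $M(k)>0$, both tests in (3) hold. On $\mathcal G_i$, item 2 of Lemma 3 then gives $\|\hat\zeta(k)-\zeta(k)\|\lesssim\varepsilon$. In all cases, therefore,
$$M(k)\le Y+c\,i^c\varepsilon+i^2\mathbf 1_{\mathcal G_i^c},\qquad Y:=\mathbf 1_{\mathcal H}\mathbf 1_{\{\omega\hat\sigma^2\le M^2\}}\|\hat H\zeta(k)\|.$$

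The triple $(\mathbf 1_{\mathcal H},\hat H,\hat\sigma)$ depends only on the innovations before time $\tau+2\ell$, the primary controller's seed, and the $\omega_j$ with $j<i$. The vector $\zeta(k)$ contains only later innovations, since $k-h\ge\tau+2\ell$. So the triple, $\omega_i$ and $\zeta(k)$ are mutually independent.

By (B.2) and $\operatorname{Cov}\zeta(k)\preceq I_h\otimes S$, the expectation of $Y^2$ given the triple is at most
$$\min\Big\{1,\frac{M^2}{\hat\sigma^2}\Big\}\frac{\hat\sigma^2}{1-\varepsilon}\le\frac{M^2}{1-\varepsilon}.$$
If $\hat\sigma=0$, then $Y=0$ and the same bound holds. Minkowski's inequality, the bound on $\mathbb P(\mathcal G_i^c)$ and $M\le i$ now yield (B.1).

Next, average over $(\tau_j)_j$. A given $k$ can lie in stage $i$ only if $4^i\le k<8\cdot4^i$, which leaves at most two values of $i$. For each, $k$ lies in the trial with probability at most $3\ell_i/4^i=3\cdot2^{-i}$. The trial thus contributes at most $3i^62^{-i}$ to $\mathbb EM(k)^2$. Before $\tau_{i_0}$ the threshold equals $M$. Since $i\le\log_4k$ and $\varepsilon_i\le(8/k)^{1/6}$, inequality (6) follows.

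Finally, let $\psi=\operatorname{col}(Q^{1/2}x,R^{1/2}u)$, so that $g=\|\psi\|^2$, and let $\psi^0$ be its value under the fallback alone. Then
$$\psi(k)-\psi^0(k)=\operatorname{col}(0,R^{1/2}\delta(k))+\sum_{j=1}^k\mathcal C_0\mathcal A_0^{j-1}\mathcal B_0\delta(k-j).$$
The initial state is zero, so $\mathbb E\|\psi^0(k)\|^2$ increases to $J_0$. Minkowski's inequality and (6) give the first bound in (7). Letting $k\to\infty$, with dominated convergence in $j$, gives the second. $\blacksquare$

## Appendix C. Proof of Lemma 7

Work on $\mathcal G_i$, with $i$ large. All largeness conditions below are independent of $M$. Call a time $k$ of stage $i$ *regular* if $u=u_1$ on $[\tau,k)$.

*Step 1: the trial.* The preceding trial, if there is one, ends before $3\cdot4^{i-1}$. Hence $\|\delta\|\le i^2$ during the $4^{i-1}$ steps before $\tau$, and $\|\delta\|\le i^3$ at all earlier times. The first line of (8) and stability of $\mathscr A_0$ give $\|X(\tau)\|\le ci^2$.

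At a regular time, the second line of (8) gives
$$X(k)=\mathscr A_1^{k-\tau}X(\tau)+\sum_{j=1}^{k-\tau}\mathscr A_1^{j-1}\mathscr L(k-j)e(k-j).\tag{C.1}$$
Thus $\|d(k)\|\le ci^2\le i^3$. By induction, $u=u_1$ throughout the trial.

*Step 2: finite memory.* Let $\mathscr L=\lim_k\mathscr L(k)$, $H_j=\mathscr K\mathscr A_1^{j-1}\mathscr L$ and $H=[H_1\ \cdots\ H_h]$. Then $\|H\|\le c$, and (8) gives $D=\sum_{j\ge1}H_jSH_j^\top$.

For regular $k\ge\tau+h$, (C.1) shows that $X(k)$ differs negligibly from $\sum_{j=1}^h\mathscr A_1^{j-1}\mathscr Le(k-j)$. Consequently,
$$d(k)=H\zeta(k)+\text{negligible},\qquad\|d(k)\|\le ci^{3/2}\le i^2.\tag{C.2}$$
Apply the same expansion to $y=C\hat x+e$ and $u=K_1z_1$ at times $k-1,\dots,k-h$. This gives a deterministic matrix $\Phi$, independent of $k$, such that
$$\varphi(k)=\Phi\bar\zeta(k)+\text{negligible}\qquad\text{for regular }k\ge\tau+2h.\tag{C.3}$$
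Both (C.2) and (C.3) hold on $\mathcal T$.

*Step 3: the second regression.* On $\mathcal T$ we have $\delta=d$. By (C.2) and item 4 of Lemma 3, $|\hat\sigma^2-\sigma^2|\lesssim\ell^{-1/2}$. For large $i$ this error is at most $\varepsilon=\ell^{-1/3}$, which completes item 1.

By (C.2) and item 3 of Lemma 3, $\langle\|\delta-H\hat\zeta\|^2\rangle\lesssim\ell^{-1}$. Since $(\hat H-H)\hat\zeta$ is the least-squares projection of $\delta-H\hat\zeta$, it obeys the same bound. As $\langle\hat\zeta\hat\zeta^\top\rangle\succeq\frac12I_h\otimes S$, we obtain
$$\|\hat H-H\|\lesssim\ell^{-1/2}.\tag{C.4}$$

*Step 4: the second test in (3).* For any vector $f$, item 4 of Lemma 3 and (C.3) give
$$\ell\|\Phi^\top f\|^2\le c\sum_{\mathcal T}(f^\top\Phi\bar\zeta)^2\le c\Big(\sum_{\mathcal T}(f^\top\varphi)^2+\|f\|^2\Big)\le c\|f\|_G^2.$$
At a regular $k\ge\tau+2h$, it follows that
$$|f^\top\varphi(k)|\le\|\Phi^\top f\|\|\bar\zeta(k)\|+ce^{-i^2/c}\|f\|\lesssim\ell^{-1/2}\|f\|_G.$$
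Maximizing over $f$ gives
$$\|\varphi(k)\|_{G^{-1}}\lesssim\ell^{-1/2}.\tag{C.5}$$

*Step 5: the operation phase.* If $\omega\hat\sigma^2>M^2$, the threshold is zero and $u=u_0$ throughout.

Otherwise, let $k$ be a regular time in this phase. Bound (C.5) applies at $k-1,\dots,k-h$, so both tests in (3) hold. Item 2 of Lemma 3 also gives $\|\hat\zeta(k)-\zeta(k)\|\lesssim\ell^{-1/2}$. With (C.2) and (C.4), this yields
$$\|d(k)-\hat H\hat\zeta(k)\|\le c\,i^c\ell^{-1/2}\le\varepsilon.$$
Since also $\|d(k)\|\le i^2$, we have $\|d(k)\|\le M(k)$ and $u(k)=u_1(k)$. The first time of the phase is regular by Step 1, and induction proves item 2. $\blacksquare$

## Appendix D. Proof of Theorem 8

Let $b(k)=1+M+\log^3(k+1)$, and let $\psi$ be as in Appendix B. By (4), (8) and stability, for each $q\ge1$ the $L^q$ norms of $d(k),\psi(k),\psi^0(k),\psi^1(k)$ are at most $c_qb(k)$.

*Item 1.* Fix $M$ and take $k$ large. The $\mathcal O$-constants in this part may depend on $M$. Let $\iota$ be the index of the stage containing $k$, and put
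$$a=\mathbf 1_{\{\omega_\iota\sigma^2\le M^2\}}.$$
The index $\iota$ depends only on $(\tau_j)_j$. Therefore $a$ is independent of the noise, and $\mathbb P(a=1)=\theta:=\min\{1,M^2/\sigma^2\}$.

Let $\mathcal E_k$ be the event that, for some $i$ with $4^i\le k<8\cdot4^i$, at least one of the following occurs:
$$\mathcal G_i\text{ fails},\qquad0\le k-\tau_i<4\ell_i,\qquad|\omega_i\sigma^2-M^2|\le\varepsilon_i.$$
These have probabilities at most $ce^{-i^3/c}$, $4\cdot2^{-i}$ and $2\varepsilon_i/\sigma^2$. If $\sigma=0$, the third is impossible for large $k$. Hence $\mathbb P(\mathcal E_k)=\mathcal O(k^{-1/6})$.

Outside $\mathcal E_k$, Lemma 7 shows that $a=\mathbf 1_{\{\omega_\iota\hat\sigma_\iota^2\le M^2\}}$ and that $u=u_a$ on $[k-\ell_\iota,k]$. By (8),
$$X(k)-X^a(k)=\mathscr A_a^{\ell_\iota}\big(X(k-\ell_\iota)-X^a(k-\ell_\iota)\big).$$
Both states on the right have norm $\lesssim1$ on $\mathcal G_\iota$, so the left side is negligible. The estimation error is the same in both runs, so $\psi(k)-\psi^a(k)$ is negligible too. Using Cauchy–Schwarz on $\mathcal E_k$, we obtain
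$$\mathbb E|g(k)-g^a(k)|=\mathcal O\big(b(k)^2k^{-1/12}\big)\to0.$$
By independence,
$$\mathbb Eg^a(k)=\theta\,\mathbb Eg^1(k)+(1-\theta)\,\mathbb Eg^0(k)\to\theta J_1+(1-\theta)J_0.$$
This proves (9).

*Item 2.* Let $\pi(s)=\mathbb P(u(s)\ne u_1(s))$. The second line of (8) gives
$$\|\psi(k)-\psi^1(k)\|\le c\sum_{s\le k}\rho^{k-s}\|d(s)\|\mathbf 1_{\{u(s)\ne u_1(s)\}}.$$
Multiply by $\|\psi(k)\|+\|\psi^1(k)\|$ and apply Hölder's inequality with exponents $2q$, $2q$ and $q/(q-1)$, where $q>1$. Summing over $k$ and using $\sum_{k\ge s}\rho^{k-s}b(k)\le cb(s)$ gives
$$\Lambda(M)\le c_q\sum_{s\ge0}b(s)^2\pi(s)^{1-1/q}.\tag{D.1}$$

Suppose that $i\ge\max\{i_0,i_*\}$ and $\varepsilon_i\le M^2-\sigma^2$. On $\mathcal G_i$, Lemma 7 gives $\hat\sigma^2\le M^2$, and hence $u=u_1$ throughout stage $i$. For $M>\sigma$, this applies to all but finitely many stages. The Borel–Cantelli lemma gives the first claim. For large $s$ we also get $\pi(s)\le ce^{-(\log s)^3/c}$, so (D.1) is finite.

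*Item 3.* Take $M$ so large that $i_0\ge i_*$ and $M^2\ge\sigma^2+1$. The preceding argument then applies to every stage, and
$$\pi(s)\le\pi_0\mathbf 1_{\{s<2\cdot4^{i_0}\}}+\sum_{i\ge i_0}ce^{-i^3/c}\mathbf 1_{\{s<8\cdot4^i\}}.$$
Here $\pi_0$ is the probability that $u\ne u_1$ at some time before $\tau_{i_0}$.

Until the first such time, the run coincides with that of the primary controller alone. At that time, therefore, $\|d^1(k)\|>M$. Choose $\alpha'>\alpha$ with $2\alpha'\lambda<1$. Since $\operatorname{Cov}d^1(k)\preceq D$, Chernoff's bound and a union bound give
$$\pi_0\le2\cdot4^{i_0}\det(I-2\alpha'D)^{-1/2}e^{-\alpha'M^2}.$$
Insert these estimates in (D.1), using subadditivity of $s\mapsto s^{1-1/q}$ and $M\le i_0\le M+7$. For fixed $q$ and $\alpha'$,
$$\Lambda(M)\le e^{\mathcal O(M)}e^{-(1-1/q)\alpha'M^2}+\mathcal O\big(e^{-M^3/c_q}\big).$$
Choosing $q$ with $(1-1/q)\alpha'>\alpha$ completes the proof. $\blacksquare$

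## Appendix E. Proof of Theorem 10

In both cases $\sup_k\mathbb E\|\delta(k)\|^2<\infty$. By (8), all states and inputs then have bounded second moments. The Riccati equation gives
$$\mathbb Eg(k)=\mathbb E\|u(k)-Kx(k)\|_{\bar R}^2+\operatorname{tr}(PW)+\mathbb E\|x(k)\|_P^2-\mathbb E\|x(k+1)\|_P^2.$$
The error $x(k)-\hat x(k)$ is centered and independent of $u(k)-K\hat x(k)$. Therefore
$$\mathbb E\|u-Kx\|_{\bar R}^2=\mathbb E\|u-K\hat x\|_{\bar R}^2+\mathbb E\|K(x-\hat x)\|_{\bar R}^2,$$
and the last term converges to a limit that does not depend on the policy.

The difference $\hat x-z_1$ follows the stable recursion with matrix $A-LC$ and input $(L(k)-L)e(k)$. It tends to zero in mean square, so in the limit we may replace $u-K\hat x$ by $\nu=u-Kz_1$. Averaging over time and comparing with the policy $\nu\equiv0$ yields
$$J-J_1=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|\nu(k)\|_{\bar R}^2.$$

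By (8),
$$\delta(k)-d^1(k)=\nu(k)+\sum_{j=1}^k\mathscr K\mathscr A_1^{j-1}\mathscr B\nu(k-j).$$
Young's convolution inequality gives $\sum_{k<T}\|\delta(k)-d^1(k)\|^2\le\beta^2\sum_{k<T}\|\nu(k)\|^2$. Hence
$$J-J_1\ge\kappa\liminf_{k\to\infty}\mathbb E\|\delta(k)-d^1(k)\|^2.$$

For item 1, use the reverse triangle inequality in $L^2$ and $\mathbb E\|d^1(k)\|^2\to\sigma^2$. For item 2, use $\|\delta(k)-d^1(k)\|\ge(\|d^1(k)\|-M)_+$ and $\operatorname{Cov}d^1(k)\to D$.

Finally, if $\sigma>0$, project $d_\infty$ on a leading eigenvector of $D$. With $Z\sim\mathcal N(0,1)$,
$$\mathbb E(\|d_\infty\|-M)_+^2\ge\mathbb P\big(\sqrt\lambda\,|Z|\ge M+1\big)=\exp\Big(-\frac{M^2}{2\lambda}-\mathcal O(M)\Big).\qquad\blacksquare$$
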